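# Strong Screening Consistency for Multiclass Linear Discriminant Analysis by a Single Moment Calculation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns pairwise sure independence screening for multiclass linear discriminant analysis in ultrahigh dimension. Pan, Wang and Li (2016) showed that the method retains all relevant features while selecting few features, simultaneously for all class pairs. Their proof first controls the random class sizes and then controls the class means given those sizes. We replace both stages by one exact moment calculation. The resulting proof is a few lines long, uses no probability inequality beyond Markov's, and gives the same threshold and model size bound. The original proof uses two conditions that its statement omits, one on the coefficients and one on the number of classes. We state both, and show by examples that the theorem is false without either.

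**Keywords:** Markov's Inequality; Multiclass Linear Discriminant Analysis; Random Class Sizes; Strong Screening Consistency

## 1. INTRODUCTION

Linear discriminant analysis (LDA) can break down when features greatly outnumber observations (Bickel and Levina, 2004). Even the independence rule, which avoids inverting a covariance matrix, suffers from the noise accumulated in the estimated means (Fan and Fan, 2008). A common remedy is to discard most features first, by a marginal method such as the sure independence screening of Fan and Lv (2008).

For problems with many classes, Pan, Wang and Li (2016, hereafter PWL) proposed pairwise sure independence screening (PSIS), which thresholds the difference of sample means for each class pair. Their main result, Theorem 1, establishes *strong screening consistency*: with probability tending to one, every selected set contains the true pairwise model and has controlled size. Other multiclass selection rules were studied by Cui, Li and Zhong (2015), Li, Hong and Li (2019), and Abramovich and Pensky (2019). Those works use different statistics, and the original proof is the only one of PWL's theorem known to us.

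That proof has four steps. The first applies Bernstein's inequality to the class sizes. The second applies a normal tail bound conditionally on the class sizes, carries a random remainder through the exponent, and then removes the conditioning. The last two derive coverage and the size bound by separate arguments by contradiction. Most of the work arises because each sample mean has a random denominator.

Our proof differs in two respects. (a) We clear the denominator. A class mean is accurate exactly when two sums, each of $n$ independent and identically distributed terms, are negative. The exponential moments of these sums are explicit. Hence the class sizes never have to be bounded, and empty classes need no separate treatment. (b) We read both conclusions directly from the single event that all the sums are negative.

The ingredients are classical. The exponential form of Markov's inequality is that of Chernoff (1952). Clearing a random denominator before applying it is standard for self-normalized martingales; see de la Peña (1999), and especially Bercu and Touati (2008, Corollary 5.3), who bound the error of a mean through the generating function of its random sample size. Counting selected features by the squared norm of the marginal signal is the argument of Fan and Song (2010, Theorem 5), which PWL also use. Our contribution is the resulting short proof, together with two examples that clarify the hypotheses.

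Section 2 describes the method and states the theorem. Section 3 gives the examples, and Section 4 concludes. The proofs are in the appendices.

## 2. PAIRWISE SURE INDEPENDENCE SCREENING

Consider independent and identically distributed observations $(Y_i,X_i)$, $1\le i\le n$. The label $Y_i$ is uniform on $\{1,\ldots,K\}$, where $K\ge2$. Given $Y_i=k$, the vector $X_i=(X_{i1},\ldots,X_{ip})^\top$ has distribution $N(\mu_k,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. All model parameters may depend on $n$. A class pair $(k,l)$ always has $k\ne l$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Screening Method

For each class pair, put

$$\gamma_{kl}=\mu_k-\mu_l,\qquad \beta_{kl}=\Sigma^{-1}\gamma_{kl},\qquad \mathcal M_{kl}=\{j:\beta_{kl,j}\neq0\}.$$

The Bayes rule between classes $k$ and $l$ involves only the features in $\mathcal M_{kl}$. Let $n_k=\sum_i I(Y_i=k)$, and let $\hat\mu_k$ be the sample mean of class $k$, defined arbitrarily if $n_k=0$. With $\hat\gamma_{kl}=\hat\mu_k-\hat\mu_l$ and a threshold $c_{kl}$, PSIS selects

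$$\hat{\mathcal M}_{kl}=\{j:|\hat\gamma_{kl,j}|>c_{kl}\}.\tag{2.1}$$

### 2.2. Theoretical Properties

In the following conditions the constants do not depend on $n$, and the inequalities are required for all large $n$. The first three are those listed by PWL.

- **(C1)** (*Dimension*) $\log p\le\nu_1n^{\xi_1}$, where $\nu_1>0$ and $0<\xi_1<1$.
- **(C2)** (*Sparsity*) $1\le|\mathcal M_{kl}|\le c_0n^{\xi_0}$ for every pair, where $c_0>0$ and $0\le\xi_0<1$.
- **(C3)** (*Signal Strength*) $\gamma_{\min}:=\min_{k\ne l}\min_{j\in\mathcal M_{kl}}|\gamma_{kl,j}|\ge c_1n^{-\kappa_0}$, where $c_1>0$, $\kappa_0\ge0$ and $4\kappa_0+3\xi_0+\xi_1<1$.

The next two are used in PWL's proof without being listed. (We refer throughout to the author manuscript of PWL.)

- **(C4)** (*Bounded Coefficients*) $\beta_{\max}:=\max_{k\ne l}\max_j|\beta_{kl,j}|\le b$ for a constant $b$.
- **(C5)** (*Number of Classes*) $K\le\nu_2n^{1-2\kappa_0-\xi_1}$ for a sufficiently small constant $\nu_2>0$. For definiteness, take $\nu_1\nu_2(1+128c_1^{-2})<1$.

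Condition (C4) enters PWL's Step 4, where a multiple of $\beta_{\max}^2$ is treated as a fixed constant. Condition (C5) enters their display (A.3), where a constant multiple of $K^{-1}n^{1-2\kappa_0}$ must dominate $\nu_1n^{\xi_1}$. It holds automatically when $K$ is fixed, and more generally when $K=o(n^{1-2\kappa_0-\xi_1})$. Section 3 shows that neither condition can be deleted.

**Theorem 1** (PWL). *Assume (C1)–(C5), and let $\lambda_{\max}(\Sigma)<\tau_{\max}$ for a constant $\tau_{\max}$. Take $c_{kl}=\gamma_{\min}/2$ for every pair. Then, as $n\to\infty$,*

$$P\big(\hat{\mathcal M}_{kl}\supset\mathcal M_{kl}\text{ for all }k\ne l\big)\to1,\tag{2.2}$$

$$P\Big(\max_{k\ne l}|\hat{\mathcal M}_{kl}|\le m_0n^{\xi_0+2\kappa_0}\Big)\to1,\tag{2.3}$$

*where $m_0=16c_0b^2\tau_{\max}^2/c_1^2$.*

Appendix A contains the whole proof. The threshold and the constant $m_0$ are the ones produced by PWL's argument.

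**Remark 1.** The proof gives a finite sample statement that needs only $\gamma_{\min}$ to be defined and positive. With probability at least

$$1-2Kp\exp\left\{-\frac{n/K}{1+128\gamma_{\min}^{-2}}\right\},\tag{2.4}$$

every pair satisfies $\hat{\mathcal M}_{kl}\supset\mathcal M_{kl}$ and $|\hat{\mathcal M}_{kl}|\le16\|\gamma_{kl}\|^2/\gamma_{\min}^2$. This covers PWL's compound symmetric design (their Example 3), in which $\lambda_{\max}(\Sigma)$ diverges but $\|\gamma_{kl}\|^2=2\gamma_{\min}^2$.

**Remark 2.** Normality is used only through the bound $E[\exp\{\pm t(X_{ij}-\mu_{kj})\}\mid Y_i=k]\le e^{t^2/2}$, so the proof applies to sub-Gaussian features satisfying it. For unequal class probabilities $\pi_k$, the same calculation gives (2.4) with $n\min_k\pi_k$ in place of $n/K$.

**Remark 3.** PWL leave the constant in their display (A.3) unspecified. Their argument controls each class mean to within $\gamma_{\min}/8$, which has normal tail exponent $n_k\gamma_{\min}^2/128$. Tracking their constants therefore gives the range $\nu_1\nu_2<c_1^2/128$ in (C5). Appendix C shows that our calculation reaches this range too.

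## 3. TWO EXAMPLES

Let $e_j$ be the $j$th coordinate vector. Both examples satisfy (C1)–(C3) and have $\lambda_{\max}(\Sigma)\le3/2$.

**Example 1. (Unbounded Coefficients)** Take $K=2$, $p=n+2$ and $u=n^{-1/2}\sum_{j\ge3}e_j$. The matrix

$$\Sigma=I_p+(e_1u^\top+ue_1^\top)/2$$

has unit diagonal and eigenvalues $1/2$, $1$ and $3/2$. Set $\mu_2=0$ and

$$\mu_1=\Sigma(4\sqrt n\,e_1+e_2)=(4\sqrt n,1,2,\ldots,2)^\top.$$

Then $\mathcal M_{12}=\{1,2\}$ and $\gamma_{\min}=1$. Every condition except (C4) holds, with $\xi_0=\kappa_0=0$ and $\xi_1=1/2$.

**Example 2. (Too Many Classes)** Fix any exponents allowed by (C1)–(C3). For large $n$, take

$$p=\lfloor\exp(n^{\xi_1})\rfloor,\qquad K=\lceil n^{1-2\kappa_0-\xi_1}\rceil,\qquad\Sigma=I_p,\qquad\mu_k=n^{-\kappa_0}e_k.$$

Then $\mathcal M_{kl}=\{k,l\}$, and (C1)–(C4) hold with $\nu_1=c_1=b=1$ and $c_0=2$. Condition (C5) fails only by a constant factor.

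**Theorem 2.** *In each example, with probability tending to one, every threshold $c_{12}$ for which $\hat{\mathcal M}_{12}\supset\mathcal M_{12}$ gives $|\hat{\mathcal M}_{12}|>n$.*

We prove this in Appendix B. Since $\xi_0+2\kappa_0<1$, conclusions (2.2) and (2.3) cannot both hold in either example, for any constant $m_0$, even with data-dependent thresholds. Thus any correct version of Theorem 1 must restrict the coefficients and the number of classes. Moreover, the order of growth allowed by (C5) is the best possible.

## 4. CONCLUDING REMARKS

Strong screening consistency of PSIS follows from the signs of $2Kp$ sums of independent variables, and one moment calculation controls all of those signs. The calculation also gives an explicit finite sample bound and the optimal order of growth for the number of classes.

We have treated only the screening theorem. PWL's results on post-screening estimation and on tuning by the extended BIC also involve sample variances and covariances. It would be interesting to know whether clearing denominators shortens those proofs as well.

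## Appendix A. Proof of Theorem 1

Put $t=\gamma_{\min}/8$, so that the threshold is $4t$. The variable $Z_{ij}=X_{ij}-\mu_{Y_ij}$ is standard normal and independent of $Y_i$. For each class $k$, feature $j$ and choice of sign, define

$$S_{kj}^{\pm}=\sum_{i=1}^nI(Y_i=k)(\pm Z_{ij}-t)=n_k\{\pm(\hat\mu_{kj}-\mu_{kj})-t\}.\tag{A.1}$$

Let $\mathcal E$ be the event that all $2Kp$ sums are strictly negative. Each sum has independent and identically distributed terms, and $Ee^{t(\pm Z_{ij}-t)}=e^{-t^2/2}$. By Markov's inequality,

$$P(\mathcal E^c)\le\sum_{k,j,\pm}Ee^{tS_{kj}^\pm}=2Kp\left(1-\frac{1-e^{-t^2/2}}{K}\right)^{n}\le2Kp\exp\left\{-\frac{n/K}{1+2t^{-2}}\right\},\tag{A.2}$$

where the last step uses $1+x\le e^x$ twice. By (C1), (C3) and (C5), the right side is at most $2\nu_2n\exp\{(\nu_1-a)n^{\xi_1}\}$, where $a=\{\nu_2(1+128c_1^{-2})\}^{-1}>\nu_1$. Hence $P(\mathcal E)\to1$.

On $\mathcal E$, (A.1) gives $n_k>0$ and $|\hat\mu_{kj}-\mu_{kj}|<t$ for all $k,j$. Therefore $|\hat\gamma_{kl,j}-\gamma_{kl,j}|<2t$ for all $k,l,j$. Every $j\in\mathcal M_{kl}$ has $|\gamma_{kl,j}|\ge8t$ and is thus selected, which proves (2.2). Every selected $j$ has $|\gamma_{kl,j}|>2t$, so (C2) and (C4) give

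$$4t^2|\hat{\mathcal M}_{kl}|\le\|\gamma_{kl}\|^2=\|\Sigma\beta_{kl}\|^2\le\tau_{\max}^2b^2c_0n^{\xi_0}.$$

Since $4t^2\ge c_1^2n^{-2\kappa_0}/16$, this proves (2.3). ∎

## Appendix B. Proof of Theorem 2

In each example it suffices to find, with probability tending to one, a relevant feature whose value of $|\hat\gamma_{12,j}|$ is exceeded by those of at least $n$ irrelevant features.

*Example 1.* The bound (A.2) does not use (C4), so $P(\mathcal E)\to1$ with $t=1/8$. On $\mathcal E$,

$$|\hat\gamma_{12,2}|<5/4<7/4<|\hat\gamma_{12,j}|\qquad\text{for all }3\le j\le n+2.$$

*Example 2.* Since $n/K\sim n^{2\kappa_0+\xi_1}\to\infty$, Chebyshev's inequality gives $n_kK/n\to1$ in probability for $k=1,2$. We may therefore work on the event $n_1n_2>0$. Put $s^2=n_1^{-1}+n_2^{-1}$ and $x=\sqrt{\log p}$. Given the labels, the variables

$$G_j=(\hat\gamma_{12,j}-\gamma_{12,j})/s,\qquad1\le j\le p,$$

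are independent and standard normal. In probability, $\gamma_{12,1}/(sx)\to2^{-1/2}$ and $G_1/x\to0$. Hence $|\hat\gamma_{12,1}|<sx$ with probability tending to one.

For $j\ge3$ we have $\gamma_{12,j}=0$. So the number $N$ of indices $j\ge3$ with $\hat\gamma_{12,j}>sx$ is, given the labels, binomial with mean

$$(p-2)\int_x^\infty\phi(z)\,dz\ge(p-2)\phi(x+1)=p^{1/2-o(1)},$$

where $\phi$ is the standard normal density. Its variance is at most its mean. By Chebyshev's inequality, $N>p^{1/3}>n$ with probability tending to one. ∎

## Appendix C. Verification of Remark 3

In the notation of Appendix A, put $W_k=\sum_{j,\pm}e^{tS_{kj}^\pm}$. Its conditional mean given the labels is $2pe^{-n_kt^2/2}$. For $0<\theta\le1$, the inequalities of Markov and Jensen give

$$P(\mathcal E^c)\le\sum_kEW_k^\theta\le K(2p)^\theta\left(1-\frac{1-e^{-\theta t^2/2}}K\right)^n\le K\left[2p\exp\left\{-\frac{n/K}{\theta+2t^{-2}}\right\}\right]^\theta.$$

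The case $\theta=1$ is (A.2). If $\nu_1\nu_2<c_1^2/128$, fix $\theta$ so small that $a_\theta=\{\nu_2(\theta+128c_1^{-2})\}^{-1}>\nu_1$. The right side is then at most $2\nu_2n\exp\{\theta(\nu_1-a_\theta)n^{\xi_1}\}$, which tends to zero. The last paragraph of Appendix A applies unchanged. ∎
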